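# Counting Alibis Against a Colluding Opponent: Every Positive Real Computable in Time $2^{O(n)}$ Is a Growth Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opacity game of Shi, Kulkarni, Rahmani and Fu, player 1 (P1) must complete a secret task against an opponent and keep an *alibi*: a play that looks the same to a passive observer but has not completed the task. This paper asks how many alibis P1 can guarantee within $t$ steps. Without an opponent, an unbounded number of alibis grows as an integer power of $t$ or exponentially. We show that with an opponent it can grow as $t^{\alpha+o(1)}$ for every $\alpha>0$ that is computable to $n$ binary places in time $2^{O(n)}$, for instance $\alpha=\pi$. Our arenas are finite and polynomially ambiguous, meaning that each observation has polynomially many innocent explanations. For this class we prove a near converse: the exponent always exists and is computable to $n$ places in time $2^{O(n^2)}$, although it is undecidable whether it equals $1$. For arbitrary arenas, the number is either bounded or at least a positive power of $t$, and deciding which is EXPTIME-complete.

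## I. Introduction

Opacity requires that an observer who sees part of a system's behavior cannot be certain that a secret event has occurred [2], [3]. Its enforcement has been studied through supervisory control (see the overview by Yin [4]) and through games on graphs [5], [6]. Shi *et al.* [1] consider an agent, P1, who must achieve a secret temporal goal while an opponent, P2, tries to stop or expose him. Their algorithm decides whether P1 can finish with at least one alibi.

This paper counts the alibis. Consider a robot on a confidential mission. A single alibi is fragile, since an investigator who rules it out learns the secret. With $k$ alibis the secret survives the elimination of any $k-1$, in the spirit of $k$-anonymity [7]. Unlike probabilistic measures of opacity [8], the count needs no prior distribution. The robot gains alibis by lingering where its moves are ambiguous, and P2 destroys them by steering the play. How fast does the guaranteed number $V(t)$ grow with the deadline $t$?

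If P1 makes every move, $V$ is the ambiguity of a finite automaton. By Weber and Seidl [9], it is then bounded, polynomial of integer degree, or exponential, and the degree is computable in polynomial time. With an opponent, we prove the following.

- In every arena, $V$ is bounded or at least a positive power of $t$. Deciding which is EXPTIME-complete (Theorem 1).
- Every positive real computable in time $2^{O(n)}$ is the growth exponent of $V$ in some polynomially ambiguous arena (Theorem 2).
- Every polynomially ambiguous arena has a growth exponent, computable in time $2^{O(n^2)}$ (Theorem 3). If parity games are solvable in polynomial time, Theorems 2 and 3 characterize the exponents of these arenas exactly.

The closest result on non-integer growth that we know is due to Colcombet *et al.* [10], who show that the asymptotic exponents of max-plus automata are rational. Entropy games [11] also count paths against an adversary, but they measure exponential rates. Boundedness questions belong to the theory of regular cost functions [12], and our proof of Theorem 1 follows the game method of Bojańczyk [13].

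Theorems 2 and 3 are the main contribution. The first borrows arithmetic checks and a penalized exit from weighted timed games [14], and the link between precision and space from perturbed computation [15]. The second combines Colcombet's deterministic factorizations [16] with a counting argument for parity games as in [17]. Together they have the same form as the description of the exponents of Dehn functions by Sapir *et al.* [18]. We close with two small examples.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Notations.* A real $\alpha$ is *computable in time* $f(n)$ if an algorithm, given $n$, outputs in that time a rational within $2^{-n}$ of $\alpha$. For a bit string $w$, we write $0.w$ for the corresponding binary fraction. Matrix inequalities are entrywise.

**Definition 1 (Arena [1]).** An arena is a tuple $G=\langle S_1\cup S_2,A,T,s_0,\mathcal{AP},L\rangle$. The finite state set $S=S_1\cup S_2$ is divided between P1 and P2, and $A$ is a finite set of actions. The deterministic transition function $T$ enables at least one action at each state, and $L:S\to2^{\mathcal{AP}}$ labels the states. An observation function $O$ assigns a symbol to each transition.

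A play is a sequence $\rho=s_0a_0s_1\ldots s_t$ that follows $T$, and its length is $t$. The maps $L$ and $O$ extend to plays letter by letter. Both players see the whole play.

P1's secret $\varphi$ is the language of a deterministic finite automaton (DFA) with state set $Q$, whose accepting states are absorbing. A play $\rho$ is *winning* if $L(\rho)\in\varphi$, and *innocent* otherwise. We regard $O$ and the DFA as part of the arena.

### B. Problem formulation

**Definition 2 (Guaranteed alibis).** An *alibi* of a winning play $\rho$ is an innocent play $\rho'$ with $O(\rho')=O(\rho)$. Let $V(t)$ be the largest $k\ge1$ such that P1 can force, within $t$ steps, a winning play with at least $k$ alibis. Put $V(t)=0$ if there is no such $k$. The *exponent* of the arena is
$$\alpha=\lim_{t\to\infty}\frac{\log(1+V(t))}{\log t},$$
when this limit exists.

The function $V$ is nondecreasing. P1 has an opacity-enforcing winning strategy in the sense of [1] exactly when $V(t)\ge1$ for some $t$.

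**Definition 3.** An arena is *polynomially ambiguous* if the number of innocent plays of length $t$ that share an observation is bounded by a polynomial in $t$.

This property can be tested in polynomial time [9].

**Problem 1.** Given an arena, decide whether $V$ is bounded and find its exponent. Determine which real numbers occur as exponents.

## III. Main Results

We first express alibi counts as matrix products and settle boundedness. We then construct arenas with prescribed exponents. Finally, we approximate the exponent of any polynomially ambiguous arena by solving parity games.

### A. Matrix products and boundedness

Form the product of $G$ with the DFA, and let $I$ be its set of reachable non-accepting states. Assume that the initial state lies in $I$, since otherwise $V=0$. For a transition $\theta$, let $M(\theta)\in\mathbb N^{I\times I}$ count, at entry $(p,q)$, the transitions from $p$ to $q$ with observation $O(\theta)$. Extend $M$ multiplicatively to all words of transitions.

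Innocent plays never leave $I$. Hence the number of alibis of a winning play $w$ is the sum of the initial state's row of $M(w)$. We call this row the *count vector*.

Conversely, define a *matrix game* as a finite game graph whose edges carry nonnegative integer matrices. These act on a row vector, which initially has entries in $\{0,1\}$. Each terminal vertex pays P1 a specified coordinate of the vector. An unfinished play pays $0$.

**Lemma 1.** For every matrix game there is an arena, with secret $\lozenge\,\mathit{goal}$, in which $V(t+2)$ is the payoff that P1 can guarantee within $t$ moves. The arena is polynomially ambiguous if the vector is polynomially bounded under arbitrary sequences of the matrices.

*Proof.* Take the game graph, a goal state, and one *decoy* state for each coordinate. A new initial state, owned by P1, leads to the start vertex and to each decoy with initial entry $1$. These transitions share one observation.

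Give each edge $e$ its own observation. If its matrix has entry $k$ at $(p,q)$, add $k$ transitions with that observation from decoy $p$ to decoy $q$. A terminal that pays coordinate $p$ leads to the goal, under an observation shared only with a loop at decoy $p$. Finally, give the goal and each decoy a loop with a private observation.

The goal is unreachable from the decoys, so P1 must enter the game graph. The innocent plays ending at the decoys are then counted by the vector. On reaching the goal, the number of alibis is the payoff, and afterwards it is $0$. The added loops never increase a count, which gives the last claim. ∎

**Theorem 1.** In every arena, either $V$ is bounded or $V(t)=\Omega(t^{1/|I|})$. Deciding which case holds is EXPTIME-complete.

*Proof.* To test for $k$ alibis, we may truncate the entries of the count vector at $k$ after every step. This gives a reachability game with at most $|S||Q|(k+1)^{|I|}$ positions. Either P1 wins it within that many steps, or P2 can prevent a win forever. The first claim follows.

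For the algorithm, consider an infinite game that tracks the product state, the support $B$ of the count vector, and a set $E\subseteq B$ of *conceded* states. Initially $E=\emptyset$. After each transition, P2 chooses the new set $E$, which must contain all successors of the old one under that transition's matrix.

A *thread* of a play $\theta_1\theta_2\ldots$ is a sequence $p_0p_1\ldots$ with $p_s\in B_s\setminus E_s$ and $M(\theta_s)(p_{s-1},p_s)>0$. It *merges* at time $s$ if
$$\sum_{p\in B_{s-1}}M(\theta_s)(p,p_s)\ge2.$$
P1 wins if an accepting product state is reached with $E\neq\emptyset$, or if some thread merges infinitely often. We claim that P2 wins exactly when $V$ is bounded.

Suppose $V<k$ with $k\ge2$. P2 plays to prevent $k$ alibis and concedes the states whose count is at least $k$. Along a thread, the count never falls, and it rises at each merge. So she wins.

Conversely, suppose P2 wins. The condition is $\omega$-regular, so she has a finite-memory winning strategy [19]. Against it, finite threads have at most some fixed number $b$ of merges. Otherwise two merge times would agree in game position, memory and thread state, and P1 could repeat the segment between them forever. At an accepting state $E$ is empty, so every alibi is a thread. Read backwards, an alibi is determined by its last state and by the transitions chosen at its merges. Hence $V\le|I|(|I||A|)^b$.

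The game has exponentially many positions, and P1's condition is recognized by a nondeterministic Büchi automaton with $O(|I|)$ states. Determinization [20] yields a parity game of exponential size with $O(|I|)$ priorities, which is solvable in exponential time.

For hardness we use safety games of imperfect information, which are EXPTIME-hard [21], [22]. There a controller picks an action, an adversary picks a signal, and the controller's knowledge set is replaced by its compatible successors. The controller loses exactly when the adversary can bring an unsafe location into this set.

Let P2 pick the actions and P1 the signals, and apply the $0/1$ matrices of these updates to a vector indexed by locations. Its support is the knowledge set. P1 may leave by an edge that sums the unsafe coordinates into a new coordinate $x$. He then repeats $z:=z+x$, starting from $z=0$, as often as he wishes, and collects $z$. Lemma 1 gives an arena of polynomial size in which $V$ is unbounded exactly when the controller loses. ∎

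### B. Arenas with a prescribed exponent

The construction uses the deadline as a unit of measurement. A real $x\in[0,1]$ is stored as two counts, of sizes $R^x$ and $R^{1-x}$, where $R$ is a fixed root of the deadline. P1 has no time to make both counts larger.

**Definition 4.** A *declaration game* is a finite game graph with finitely many variables ranging over $[0,1]$. A move may copy one variable to another, or let P1 *declare* a new value for a variable. The first move declares a variable $y$, and no variable is used before it is set. Each terminal has a *score* $a_0+\sum_i a_ix_i$, an affine form in the variables with integer coefficients.

The game has *value* $\beta$ if both of the following hold.

1. For each $\varepsilon>0$, P1 can force a score of at least $\beta-\varepsilon$ in a bounded number of moves.
2. P2 can prevent termination with a score above $\beta$.

**Lemma 2.** Let a declaration game have value $\beta$. Let $H$ be an integer such that $g:=H+a_0+\sum_{i\ge1,\,a_i<0}a_i$ is nonnegative for every score. For each integer $m\ge1$, one can construct a polynomially ambiguous arena with exponent $(H+\beta)/m$.

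*Proof.* We use counters that start at $1$ and can be incremented, copied, or reset to $1$. Payoffs will be monomials in the counters. Each operation turns a monomial into a nonnegative integer combination of monomials of no greater degree. Taking the monomials of bounded degree as coordinates, we obtain a matrix game. After any $t$ operations the counters are at most $t+1$, so Lemma 1 gives a polynomially ambiguous arena.

Represent each variable by two counters $(u,v)$. To declare it, P1 traverses depth first a tree of his choice, all of whose leaves have depth $2m$. One counter per depth counts the children of the open node. When P1 closes a node, P2 may copy its number of children into $u$ if the node has depth less than $m$, and into $v$ otherwise. The first copy into each of $u$ and $v$ is compulsory. This procedure has two properties.

- If P2 copies whenever this lowers the counter, the tree has at least $(uv)^m$ leaves. The declaration then takes at least $(uv)^m$ moves.
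- With a uniform tree, P1 obtains any chosen pair $(u,v)$ in $O((uv)^m)$ moves, whatever P2 does.

A terminal with score $\sigma=a_0+\sum_i a_ix_i$ pays
$$(u_yv_y)^g\prod_{a_i>0}u_i^{a_i}\prod_{a_i<0}v_i^{-a_i},$$
where the products range over the variables. If every pair is $(R^{x},R^{1-x})$, with $x$ the value of its variable, this payoff equals $R^{H+\sigma}$.

Given a deadline $t\ge2$, P2 puts $R=t^{1/m}$ and copies as above. Every declaration completed in time has $uv\le R$. She reads it as the value $x=\log_Ru\in[0,1]$, so that $v\le R^{1-x}$, and follows her strategy in the declaration game. The payoff is at most $R^{H+\beta}$.

Given $\varepsilon>0$, P1 follows his strategy and declares $x$ as $(\lceil R^x\rceil,\lceil R^{1-x}\rceil)$, now with $R=c_\varepsilon t^{1/m}$. He makes boundedly many declarations, so a small constant $c_\varepsilon>0$ meets all large deadlines. The payoff is at least $R^{H+\beta-\varepsilon}$. ∎

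**Theorem 2.** Let $\alpha>0$ be computable in time $2^{O(n)}$. Some polynomially ambiguous arena with secret $\lozenge\,\mathit{goal}$ has exponent $\alpha$.

*Proof.* Choose $m$ with $m\alpha\ge128$, and write $m\alpha=H+\beta$ with $H$ an integer and $0\le\beta<1$. We build a declaration game of value $\beta$.

*The machine.* Let $\beta_n$ be a $2^{-n}$-approximation of $\beta$ computed in time $2^{O(n)}$. Let $\mathcal L$ consist of the bit strings $w$ with $0.w\le\beta_{|w|}+2^{-|w|}$. Then
$$0.w\le\beta\ \Longrightarrow\ w\in\mathcal L\ \Longrightarrow\ 0.w\le\beta+2\cdot2^{-|w|}.\tag{1}$$
Deterministic time $2^{O(n)}$ equals alternating linear space [23]. So $\mathcal L$ is accepted by an alternating machine that uses $|w|$ cells, each holding $k$ bits for a fixed $k$. Initially track $1$ holds $w$ and the other tracks hold zeros.

By marking the head on the tape, we may assume that the machine works in *sweeps* of alternating direction. A sweep rewrites all cells by a deterministic finite-state rule. After each sweep the machine accepts, rejects, or lets one player choose its next state. P1 can force acceptance exactly when $w\in\mathcal L$.

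*The game.* To *check* $\ell\ge0$, for an affine form $\ell$, means that P2 may end the game with score $y+64\ell$. An equation is checked as two inequalities. We use two operations on a variable $r$ and a bit $b$.

- *Push:* P1 declares $z$, the equation $2z=b+r$ is checked, and $r:=z$.
- *Pop:* P1 declares $z$, the equation $2r=b+z$ is checked, and $r:=z$.

The game has four phases.

1. P1 declares $y$. P2 may end the game with score $y$.
2. P1 declares $r_0$, which is checked to be $0$. Then $1$ is pushed on $r_0$ repeatedly. After each push, P1 may exit with score $y-64(1-r_0)$. If he does not, P2 chooses between another push and the next phase.
3. P1 declares $r_1,\dots,r_k$. The checks are $r_1+1-r_0-y\ge0$ and $r_i=0$ for $i\ge2$.
4. The machine is run. For a sweep, P1 declares $r'_0,\dots,r'_k$, each checked to be $0$, and processes as many cells as he wishes. For each cell he pops $1$ from $r_0$ and pops bits of his choice from $r_1,\dots,r_k$. He then pushes $1$ on $r'_0$ and pushes the machine's output bits on $r'_1,\dots,r'_k$. At the end of the sweep, each $r_i$ is checked to be $0$ and is replaced by $r'_i$. Acceptance scores $y$, and rejection scores $0$.

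Every score satisfies the condition of Lemma 2, because $H\ge128$.

*P1's strategy.* He declares $y=\beta$ and satisfies all equations exactly. After $n$ pushes, $r_0=1-2^{-n}$. He exits as soon as $64\cdot2^{-n}\le\varepsilon$. If P2 moves on earlier, he declares $r_1=0.w$, where $w$ consists of the first $n$ bits of $\beta$. The checks of phase 3 hold, and by (1) he can force acceptance. The machine branches finitely and only finitely many $n$ arise, so the number of moves is bounded. The score is at least $\beta-\varepsilon$.

*P2's strategy.* If $y\le\beta$, she ends the game at once. Otherwise let $\delta=y-\beta$ and $\eta=\delta/64$. She ends the game at any check with $\ell\le-\eta$, which scores at most $\beta$. We may therefore assume that every check holds with error less than $\eta$.

She asks for $n$ pushes, where $\delta/8<2^{-n}\le\delta/4$. Then $\eta<2^{-n}/8$. Errors do not accumulate, because
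$$|2x'-b-x|<\eta\ \text{ and }\ |x-0.w|<\eta\quad\Longrightarrow\quad|x'-0.bw|<\eta.\tag{2}$$
In phase 2 this gives $1-r_0>2^{-n}-\eta>\delta/64$, so an exit scores less than $\beta$.

Consider a completed sweep of $n'$ cells. Apply (2) backwards from its final checks. It shows that each $r_i$ started within $\eta$ of the fraction spelled by the bits popped from it. Applied forwards, (2) shows that each $r'_i$ ends within $\eta$ of the fraction spelled by its pushed bits in reverse order.

By induction on the sweeps, $r_0$ starts within $\eta$ of $1-2^{-n}$. Thus $|2^{-n}-2^{-n'}|<2\eta$, which forces $n'=n$. Distinct $n$-bit fractions differ by more than $2\eta$. So the first sweep reads some input $w\in\{0,1\}^n$ with zeros on the other tracks, and each later completed sweep reads exactly what its predecessor wrote.

Finally, phase 3 gives $y<0.w+2^{-n}+3\eta$. Since $y\ge\beta+4\cdot2^{-n}$, we obtain $0.w>\beta+2\cdot2^{-n}$. By (1), $w\notin\mathcal L$, and P2 can prevent acceptance.

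The game therefore has value $\beta$, and Lemma 2 completes the proof. ∎

### C. Existence and approximation of the exponent

Fix a polynomially ambiguous arena. We make two adjustments. At an accepting product state, P1 may end the play by a transition *stop*, whose matrix is the identity. We then extend every matrix by the diagonal block $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, so that one entry of $M(w)$, the *clock*, equals $|w|$. Let $d=|I|+2$.

Join index $p$ to index $q$ when some $M(\theta)(p,q)$ is positive, and take the strongly connected components of this graph. Write $M(w)=D(w)+C(w)$, where $D(w)$ keeps the entries within components and $C(w)$ keeps those between components.

**Lemma 3.** We have $D(ww')=D(w)D(w')$, every $D(w)$ is a $0/1$ matrix, and the entries of $M(w)$ are $O(|w|^d)$.

*Proof.* A path that leaves a component never returns, which gives the identity. An entry of $D(w)$ above $1$ would give two distinct cycles in $I$ through one state with the same observation. This state is reachable, so the ambiguity would be exponential.

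Now expand $M(w)=\prod_\theta(D(\theta)+C(\theta))$. A nonzero term has fewer than $d$ factors $C$, and each run of factors $D$ is a $0/1$ matrix. So there are $O(|w|^d)$ nonzero terms, each with bounded entries. ∎

We use the following theorem of Colcombet [16]. *Given a morphism $\mu$ from words to a finite monoid, one can construct a deterministic finite automaton that assigns a level in $\{1,\dots,h\}$ to each position of a word as it reads it, with this property. Let $x<y$ and $x'<y'$ be positions of one level, with no higher level between any two of them. Then the factors $w$ from $x$ to $y$ and $w'$ from $x'$ to $y'$ satisfy $\mu(w)\mu(w')=\mu(w)$.*

Let $\mu(w)$ be the support of $M(w)$, viewed as a Boolean matrix. Give level $h+1$ to the start of the play and to the position after *stop*. An *$i$-block* is a factor between consecutive positions of level at least $i$. The $1$-blocks are single transitions, and a stopped play is one $(h+1)$-block.

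An $(i+1)$-block is either a single $i$-block or a sequence $b\,b_1\cdots b_r\,b'$ of $i$-blocks. We call $b$ *first*, $b'$ *last*, and $b_1,\dots,b_r$ *inner*. The next lemma splits the product of the inner blocks into two parts, one of which only grows.

**Lemma 4.** Put $X_0=\mathrm{Id}$, $Y_0=0$, and
$$X_s=(X_{s-1}+Y_{s-1})\,C(b_s),\qquad Y_s=Y_{s-1}+X_{s-1}D(b_s).\tag{3}$$
Then $X_s+Y_s=M(b_1\cdots b_s)$.

*Proof.* For inner blocks, $\mu(b_{s'}b_s)=\mu(b_{s'})$. By Lemma 3, $D(b_{s'})D(b_s)=D(b_{s'})$. Since $Y_{s-1}=\sum_{s'<s}X_{s'-1}D(b_{s'})$, it follows that $Y_{s-1}D(b_s)=Y_{s-1}$. Hence $X_s+Y_s=(X_{s-1}+Y_{s-1})M(b_s)$. ∎

We now track orders of magnitude. An *estimate* is a matrix $\hat A$ over $\mathbb N\cup\{-\infty\}$. It stands for the entrywise power $N^{\hat A}$, where $N$ is a large integer and $N^{-\infty}=0$. We write $\oplus$ for entrywise maximum and $\otimes$ for the max-plus product. The estimate of a single transition, or of $\mathrm{Id}$, is $0$ on the support and $-\infty$ elsewhere.

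**Definition 5 (Estimators).** For $1\le i\le h$, estimator $i$ receives estimates $\hat A$ of $i$-blocks and outputs estimates of $(i+1)$-blocks.

- On a first block, it stores $\hat F=\hat A$, sets $\hat X$ to the estimate of $\mathrm{Id}$, and sets $\hat Y=-\infty$.
- On an inner block, it splits $\hat A=\hat D\oplus\hat C$ by components and computes $Z=\hat X\otimes\hat D$. It then sets $\hat X:=(\hat X\oplus\hat Y)\otimes\hat C$. The *slack* is the least $j\ge0$ with $Z+j\not\le\hat Y$. The estimator may now *fire*, which sets $\hat Y:=\hat Y\oplus(Z+j)$. It must fire if $j=0$.
- On a last block, it outputs $\hat F\otimes(\hat X\oplus\hat Y)\otimes\hat A$ and clears its memory. If the $(i+1)$-block is a single $i$-block, it outputs $\hat A$.

Slack $j$ indicates that about $N^j$ repetitions of this update would be needed to change $\hat Y$.

Compulsory firing ensures that each estimate is finite exactly on the support of the matrix it estimates. The matrix $X_{s-1}D(b_s)$ is always nonzero in the two added coordinates. So $Z$ has a finite entry, and the slack is well defined.

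**Definition 6 (Parity game).** For integers $a,K\ge1$, the game $\Gamma(a,K)$ is played on the product arena, together with the level automaton and the estimators.

- If a stored or output entry would exceed $dK$, the play *overflows* and P2 wins. Thus slacks are at most $dK+1$.
- After *stop*, P1 wins if the estimate of the whole play has clock entry at most $K$ and has an entry of at least $a$ in the initial state's row. Otherwise P2 wins.
- A position at which an estimator has processed an inner block, but has not yet decided on firing, is an *update*. At an update of estimator $i$ with slack $j\ge1$, P1 *withholds* or *offers*. If he offers, P2 *fires* or *declines*. With $\kappa=i(dK+2)-j$, withholding has priority $2\kappa+1$ and declining has priority $2\kappa$.

All other moves have priority $1$. P1 wins an infinite play if the highest priority seen infinitely often is even.

For a fixed arena, $\Gamma(a,K)$ has size $K^{O(1)}$. It does not depend on $N$.

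Take the period during which an estimator holds one triple $(\hat F,\hat X,\hat Y)$, and cut it after each firing. The pieces are that estimator's *epochs*. A play is *$N$-faithful* if, in each epoch, each update of that estimator with slack $j\ge1$ occurs at most $N^{j+1}$ times and does not fire before its $N^j$-th occurrence.

**Lemma 5.** There is a constant $c$, computable from the arena and independent of $a$ and $K$, such that the following holds for each $K$ and all large $N$. In an $N$-faithful play, the estimate $\hat A$ of each completed block $b$ satisfies
$$N^{\hat A}\le M(b)\le N^{\hat A+c}.$$
Moreover, the play does not overflow within $N^K$ transitions.

*Proof.* Every estimate, including $\hat X$ and $\hat Y$, is a lower bound in this sense. The operations $\oplus$ and $\otimes$ preserve lower bounds. When an update fires, it has occurred at least $N^j$ times and has added at least $N^Z$ to $Y$ each time. An overflow therefore requires a factor of the play whose matrix has an entry of at least $N^{dK+1}$. For large $N$, Lemma 3 excludes this within $N^K$ transitions.

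For the upper bound, the error $c_1=1$ suffices for $1$-blocks. Suppose that $c_i$ suffices for $i$-blocks, and put $e=c_i+4$. Number the components $1,2,\dots$ in topological order. We show by induction on $\nu$ that, in the columns of component $\nu$ and after every inner block,
$$X\le N^{\hat X+\nu e-3},\qquad Y\le N^{\hat Y+\nu e}.$$

The first bound holds for $X_0$. By (3), a later entry of $X$ is a sum of at most $2d\le N$ terms that involve columns of earlier components. Its error is at most $(\nu-1)e+c_i+1=\nu e-3$.

For the second bound, recall that $D(b_s)$ is a $0/1$ matrix acting within components. One occurrence of an update therefore adds at most $dN^{Z+\nu e-3}$ to these columns of $Y$. If its slack is $j\ge1$, then $Z+j-1\le\hat Y$, so its total contribution in one epoch is at most $dN^{\hat Y+\nu e-1}$. If $j=0$, it occurs once in the epoch and leaves $Z\le\hat Y$, so the same bound holds.

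The estimate $\hat Y$ never falls, and each firing raises one of its entries. Hence the number of pairs of an epoch and an update is bounded in terms of $K$. For large $N$, summing their contributions gives the second bound.

By Lemma 4, the error $c_{i+1}=2c_i+de+1$ suffices for $(i+1)$-blocks. Take $c=c_{h+1}$. ∎

**Lemma 6.** For all large $N$, the following hold.

1. If P1 wins $\Gamma(a,K)$, then $V(N^{K+c})\ge N^a$.
2. If P2 wins $\Gamma(a,K)$, then $V(N^K-1)<N^{a+c}$.

*Proof.* The winner has a positional winning strategy $\pi$ [19]. Call an update of positive slack *free* if $\pi$ allows it to fire. If the winner is P1, this means that $\pi$ offers. If the winner is P2, it means that $\pi$ fires when offered.

The winner plays in the arena by simulating $\Gamma(a,K)$ under $\pi$, and supplies the other player's decisions at updates as follows. A free update of slack $j$ is fired exactly at its $N^j$-th occurrence in an epoch. Its earlier occurrences are declined if the winner is P1, and withheld if the winner is P2. Their priorities favor the winner. A non-free update is withheld if the winner is P1, and is offered and declined if the winner is P2. Its priority favors the loser.

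The simulated play is $N$-faithful. Only the bound on a non-free update, say of estimator $i$ and slack $j$, needs proof. Two consecutive occurrences of it in one epoch enclose a cycle consistent with $\pi$. The highest priority on this cycle favors the winner, so it comes from a free update whose $\kappa$ is at least as large. No level above $i$ occurs inside the epoch. That free update therefore belongs to estimator $i$ and has slack at most $j$, so it occurs at most $N^j$ times in the epoch. Consequently, the non-free update occurs at most $1+|\Gamma(a,K)|N^j\le N^{j+1}$ times.

The simulated play is also finite. Otherwise, let $i$ be the highest level seen infinitely often. Eventually estimator $i$ is never cleared. It has infinitely many updates but can fire only finitely often, which contradicts faithfulness.

If the winner is P1, the play must therefore end with a *stop* that he wins. By Lemma 5, it has length at most $N^{K+c}$ and at least $N^a$ alibis.

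If the winner is P2, consider any winning play of length less than $N^K$ consistent with her simulation, and let P1 stop there. By Lemma 5 there is no overflow, and the clock estimate is at most $K$. Since P2 wins, all estimates in the initial state's row are at most $a-1$. The play has at most $dN^{a-1+c}<N^{a+c}$ alibis. ∎

**Theorem 3.** Every polynomially ambiguous arena has an exponent, and one algorithm approximates it from the arena to any given precision. For each fixed arena, the exponent is computable in time $2^{O(n^2)}$. If parity games are solvable in polynomial time, it is computable in time $2^{O(n)}$.

*Proof.* Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits in Definition 2. Lemma 3 gives $\overline\alpha\le d$. Let $a_K$ be the largest $a\le dK$ for which P1 wins $\Gamma(a,K)$, or $0$ if there is none. Lemma 6 and the monotonicity of $V$ give
$$\frac{a_K}{K+c}\le\underline\alpha\le\overline\alpha\le\frac{a_K+1+c}{K}.$$
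The outer terms differ by at most $(dc+c+1)/K$. So the limit exists, and $K=(dc+c+1)2^n$ determines it to within $2^{-n}$.

Computing $a_K$ requires solving $dK$ parity games of size $K^{O(1)}$. A parity game of size $s$ is solvable in time $s^{O(\log s)}$ [24]. Both time bounds follow. ∎

**Corollary 1.** For polynomially ambiguous arenas, it is decidable whether the exponent equals $0$, and undecidable whether it equals $1$.

*Proof.* By Theorem 1, the exponent is $0$ exactly when $V$ is bounded.

Given a Turing machine, put $\beta=2^{-s}$ if it halts after exactly $s\ge1$ steps, and $\beta=0$ if it never halts. Simulating $n$ steps approximates $\beta$ to within $2^{-n}$. A linear-space machine for the language $\mathcal L$ of Theorem 2 can thus be computed from the given machine. With $H=m=128$, the construction yields an arena with exponent $1+\beta/128$. This equals $1$ exactly when the machine never halts. ∎

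## IV. Examples

**Example 1.** P1 performs a single tree traversal from the proof of Lemma 2, after which P2 chooses between the payoffs $u$ and $v$. She can ensure $\min(u,v)^{2m}\le(uv)^m\le t$, and a uniform tree attains this bound up to a constant factor. Hence $V(t)=\Theta(t^{1/(2m)})$.

For $m=1$, P1 is a robot that divides its time into rounds. One family of alibis grows with the number of rounds, and the other with the length of a round selected by P2. The robot does best with about $\sqrt t$ rounds of about $\sqrt t$ steps each. For general $m$ the arena has $O(m)$ states, so the exponent $1/|I|$ in Theorem 1 is optimal up to a constant factor.

**Example 2.** In Example 1 with $m=1$, replace each increment by a doubling. The updates are still linear, so Lemma 1 applies. A counter that held $k$ now holds $2^{k-1}$, and therefore $V(t)=2^{\Theta(\sqrt t)}$. This arena is not polynomially ambiguous. Its growth lies strictly between polynomial and exponential, which is impossible without an opponent.

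## V. Conclusion and Future Work

We have studied how many alibis an agent can guarantee by a deadline against a colluding opponent. Boundedness is EXPTIME-complete. For polynomially ambiguous arenas, the growth exponents include all nonnegative reals computable in time $2^{O(n)}$, and each exponent is computable in time $2^{O(n^2)}$.

Two questions remain open. The first is whether the gap between these time bounds can be closed without a polynomial-time algorithm for parity games. The second is whether the exponent exists, and can be approximated, when the arena is exponentially ambiguous but P2 can hold $V$ to polynomial growth. Our proof does not cover that case, because Lemma 4 needs the matrices $D(w)$ to have entries in $\{0,1\}$.
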